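# ACCELERATION BY RELAXATION ALONE FOR SPLIT EQUILIBRIUM, VARIATIONAL INCLUSION, AND FIXED POINT PROBLEMS OF BOUNDED SKEWNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long steps accelerate gradient methods, but the known proofs for nonlinear problems use an objective function, which equilibrium problems and compositions of projections generally lack. In this paper, we study averaged mappings $T$ on a Hilbert space that have a fixed point and for which $I-T$ has bounded skewness $\tau$. This three-point condition holds for all finite compositions of projections, proximal mappings, and resolvents of angle-bounded maximal monotone operators. We prove that the Picard iterates have residual $O(1/n)$, and that predetermined relaxation parameters give $O(n^{-1-\delta})$ along a predetermined subsequence, without inertia. The gain $\delta$ is numerically very small, but for firmly nonexpansive mappings its order $1/\tau$ is optimal among methods with predetermined coefficients. For affine firmly nonexpansive mappings, we determine the exact exponent. Without a bound on the skewness, no relaxation improves the worst-case order $n^{-1/2}$. The main tool is an extension of Brezis's smoothing theorem from subdifferentials to maximal monotone operators of bounded skewness. As an application, we obtain a strongly convergent accelerated method, requiring no operator norm, for common solutions of split equilibrium, variational inclusion, and firmly nonexpansive fixed point problems of bounded skewness.

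**Keywords.** Angle-bounded operator; Cyclic projections; Forward-backward splitting method; Long steps; Smoothing effect; Split equilibrium problem.

**2020 Mathematics Subject Classification.** 47H05, 47H20, 47J26, 90C25.

## 1. INTRODUCTION

Let $C_1$ and $C_2$ be nonempty, closed, and convex subsets of real Hilbert spaces $H_1$ and $H_2$. Let $F_i:C_i\times C_i\to\mathbb R$ be bifunctions, and let $G:H_1\to H_2$ be bounded and linear. The split equilibrium problem $(SEP)$ asks for $x^*\in C_1$ such that $Gx^*\in C_2$ and

$$F_1(x^*,x)\ge0\quad\forall x\in C_1,\qquad F_2(Gx^*,y)\ge0\quad\forall y\in C_2.$$

Its solution set is written $SEP(F_1,F_2)$. It is often coupled with a variational inclusion $0\in(V+Q)x^*$, where $V$ is inverse strongly monotone and $Q$ is maximal monotone, and with fixed point constraints $x^*\in Fix(S_i)$.

In 2023, Uzor, Alakoya, and Mewomo [1] treated the coupled problem by a scheme of the form

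$$\begin{cases}l_n=x_n+\theta_n(x_n-x_{n-1}),\\ g_n=T^{F_1}_{r_n}\big(l_n-\gamma_nG^*(I-T^{F_2}_{s_n})Gl_n\big),\\ t_n\in\beta_{n,0}g_n+\sum_{i=1}^m\beta_{n,i}S_ig_n,\\ x_{n+1}=\psi_n\eta f(l_n)+(I-\psi_nD)(I+\lambda_nQ)^{-1}(I-\lambda_nV)t_n.\end{cases}\tag{1.1}$$

Here $T_r^F$ is the resolvent of $F$, the $S_i$ are multivalued and demicontractive, $f$ is a contraction, and $D$ is strongly positive. They proved strong convergence with step sizes that do not involve $\|G\|$. The inertial term is meant to speed up the method, but no rate of convergence is proved.

At the center of (1.1) is a composition of forward and backward steps. When these steps are averaged mappings, so is their composition $T$. The simplest way to iterate it is

$$x_{n+1}=x_n-h_n(x_n-Tx_n).\tag{1.2}$$

For $h_n=1$, the residual $\|x_n-Tx_n\|$ is $O(n^{-1/2})$; see [2]. Halpern's iteration attains $O(1/n)$ [3, 4], and Park and Ryu [5] proved that no deterministic method does better on general nonexpansive mappings.

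More is possible when $I-T$ is the gradient of a smooth convex function. Altschuler and Parrilo [6] and Grimmer, Shu, and Wang [7] showed that occasional very large values of $h_n$ improve the exponent of convergence. Extensions to proximal methods and to random steps are given in [8, 9, 10]. All these results concern minimization.

For problems without an objective function, Azizian et al. [11] obtained acceleration by momentum from spectral information, in a linear or local analysis. Lee, Ryu, and Yun [12] obtained global acceleration when a gradient part of the operator can be evaluated separately. Also, the Picard iterates of a product of projections onto *linear subspaces* are known to have residual $O(1/n)$, by arguments based on the numerical range [13, 14, 15].

This leads to the following question.

*Can relaxation alone accelerate a nonlinear splitting method that has no objective function?*

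We answer it affirmatively when $T$ is averaged, has a fixed point, and $I-T$ has bounded skewness $\tau\ge1$ (Definition 2.1). Our results are as follows.

(i) The semigroup generated by a maximal monotone operator of bounded skewness has the smoothing effect that Brezis [16] proved for subdifferentials (Theorem 4.1).

(ii) The plain iteration $x_{n+1}=Tx_n$ already has residual $O(1/n)$. This includes cyclic projections onto arbitrary closed convex sets with a common point (Theorem 4.2 and Corollary 4.1).

(iii) A predetermined sequence $\{h_n\}$ gives residual $O(n^{-1-\delta})$ at predetermined indices. The estimate is global and independent of the dimension (Theorem 4.2).

(iv) Occasional viscosity steps give strong convergence for the coupled problem, with a rate and without knowledge of $\|G\|$. Here the data have bounded skewness, and the $S_i$ are single-valued and firmly nonexpansive (Theorem 4.3).

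(v) For firmly nonexpansive $T$, the best gain $\delta$ with predetermined coefficients is of order $1/\tau$. If $T$ is also affine, it equals $\frac2\pi\arctan\frac1{\sqrt3\tau}$ (Theorem 5.1).

To our knowledge, (iii) is the first global acceleration by step sizes alone for nonlinear monotone problems that are not minimization problems. The absolute constant in our $\delta$ is extremely small, so we do not claim a practical speed-up from it.

Section 2 collects definitions and lemmas. Section 3 describes the relaxation parameters and the algorithm. The convergence proofs are in Section 4, and Section 5 discusses optimality. Section 6 concludes the paper.

## 2. Preliminaries

Let $H$ be a real Hilbert space. For $M:H\to2^H$, we write $D(M)$ for its domain and $|Mx|=\inf\{\|u\|:u\in Mx\}$. If $M$ is maximal monotone, then $J_{rM}=(I+rM)^{-1}$ is its resolvent and $M_r=(I-J_{rM})/r$ is its Yosida approximation. A mapping $V$ is $\sigma$-inverse strongly monotone ($\sigma$-ism) if $\langle Vx-Vy,x-y\rangle\ge\sigma\|Vx-Vy\|^2$.

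If $T$ is nonexpansive, then $I-T$ is monotone and demiclosed at zero, and $\|(I-T)T^nx\|$ is nonincreasing in $n$.

**Lemma 2.1.** [16] *Let $M$ be maximal monotone, and let $e^{-tM}$ be the semigroup on $\overline{D(M)}$ associated with $\dot x\in-Mx$.*

(i) *Each $e^{-tM}$ is nonexpansive, and $|Me^{-tM}x|$ is nonincreasing in $t$ for $x\in D(M)$.*

(ii) *$\|M_rx\|$ is nonincreasing in $r$ and is at most $|Mx|$. For $x\in\overline{D(M)}$, $e^{-tM_r}x\to e^{-tM}x$ as $r\downarrow0$.*

(iii) (Chernoff's inequality) *If $T:H\to H$ is nonexpansive, then $\|T^kx-e^{-k(I-T)}x\|\le\sqrt k\,\|x-Tx\|$ for all $k\in\mathbb N$.*

**Lemma 2.2.** [17] *Let $a_k\ge0$ satisfy $a_{k+1}\le(1-\alpha_k)a_k+\alpha_kb_k+e_k$, where $\alpha_k\in(0,1)$, $\sum\alpha_k=\infty$, $\limsup b_k\le0$, and $\sum|e_k|<\infty$. Then $a_k\to0$.*

**Lemma 2.3.** [18] *If $B$ is a bounded linear operator on a complex Hilbert space and $q$ is a polynomial, then $\|q(B)\|\le(1+\sqrt2)\sup_{\|v\|=1}|q(\langle Bv,v\rangle)|$.*

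**Assumption 2.1.** The set $C\subseteq H$ is nonempty, closed, and convex, and $F:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

$(A_1)$ $F(x,x)=0$;

$(A_2)$ $F(x,y)+F(y,x)\le0$;

$(A_3)$ $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

$(A_4)$ $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.4.** [19] *Under Assumption 2.1, for $r>0$ and $x\in H$, there is a unique $z=T_r^Fx\in C$ such that $rF(z,y)\ge\langle x-z,y-z\rangle$ for all $y\in C$. The mapping $T_r^F$ is firmly nonexpansive, and its fixed points are the solutions of the equilibrium problem for $F$.*

Thus $T_r^F=J_{rM_F}$, where the maximal monotone operator $M_F$ is given on $C$ by

$$M_Fx=\{u\in H:F(x,y)\ge\langle u,y-x\rangle\ \ \forall y\in C\}.$$

For three points $(x_i,u_i)$ in the graph of an operator, put $x_{ij}=x_i-x_j$, $u_{ij}=u_i-u_j$, and

$$E_{ij}=\langle u_{ij},x_{ij}\rangle,\qquad\Omega=\langle u_{13},x_{23}\rangle-\langle u_{23},x_{13}\rangle.$$

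**Definition 2.1.** Let $\tau\ge1$ and $0<\nu\le1$. A monotone operator is *$\tau$-skew* if every three points of its graph satisfy

$$|\Omega|\le\tau(E_{12}+E_{13}+E_{23}).\tag{2.1}$$

We denote by $\mathcal T(\tau,\nu)$ the class of mappings $T:H\to H$ such that $B=I-T$ is $\tau$-skew and

$$\|Tx-Ty\|^2\le\|x-y\|^2-\nu\|Bx-By\|^2\quad\forall x,y\in H.\tag{2.2}$$

Inequality (2.2) says that $T$ is averaged, and $\nu=1$ is firm nonexpansiveness. Condition (2.1) is a symmetric variant of the classical notion of an *$a$-angle-bounded* operator [20, 21], namely a monotone operator with $\langle u_{13},x_{32}\rangle\le aE_{12}$. We use this variant because it behaves well under composition.

**Lemma 2.5.**

(i) *An operator is $1$-skew if and only if it is $3$-cyclically monotone. In particular, subdifferentials are $1$-skew.*

(ii) *An $a$-angle-bounded operator is $\max\{1,2a-1\}$-skew. An $\alpha$-strongly monotone, $L$-Lipschitz mapping is $(L/\alpha)$-skew.*

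(iii) *Sums and positive multiples of $\tau$-skew operators are $\tau$-skew. So is $G^*MG$ if $M$ is $\tau$-skew and $G$ is bounded and linear.*

(iv) *If $M$ is maximal monotone and $\tau$-skew, then $J_{rM}\in\mathcal T(\tau,1)$. If $V$ is $\sigma$-ism and $\tau$-skew, then $I-\gamma V\in\mathcal T(\tau,1)$ for $0<\gamma\le\sigma$.*

*Proof.* Expanding the inner products gives

$$2\big(\langle u_1,x_{12}\rangle+\langle u_2,x_{23}\rangle+\langle u_3,x_{31}\rangle\big)=E_{12}+E_{13}+E_{23}-\Omega$$

and $-\Omega=2\langle u_{13},x_{32}\rangle+E_{13}+E_{23}-E_{12}$. Exchanging the first two points changes the sign of $\Omega$. This proves (i) and the first part of (ii). The second part follows from $|\Omega|\le L(\|x_{13}\|^2+\|x_{23}\|^2)$.

Part (iii) holds because $\Omega$ and $E_{ij}$ are linear in $(u_1,u_2,u_3)$ and $\langle G^*u,x\rangle=\langle u,Gx\rangle$.

For (iv), the graph of $I-J_{rM}$ consists of the points $(x+u,u)$ with $u\in rMx$. Passing from $(x,u)$ to $(x+u,u)$ preserves $\Omega$ and increases each $E_{ij}$. Finally, $\gamma V$ is $\tau$-skew and $1$-ism. □

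In particular, $M_F$ is $1$-skew if $F(x,y)+F(y,z)+F(z,x)\le0$ on $C$. It is $\tau$-skew if $F(x,y)=\langle Ux,y-x\rangle+\varphi(y)-\varphi(x)$, with $U$ $\tau$-skew and $\varphi$ convex.

**Lemma 2.6.** *If $T_1,\dots,T_N\in\mathcal T(\tau,1)$, then $T=T_N\cdots T_1\in\mathcal T(2\tau+N-1,1/N)$.*

*Proof.* Given $x_1,x_2,x_3$, put $y^0_p=x_p$, $y_p^i=T_iy_p^{i-1}$, and $u_p^i=y_p^{i-1}-y_p^i$. Let $E^i_{pq}$ and $\Omega^i$ refer to the points $(y_p^{i-1},u_p^i)$ of the graph of $I-T_i$. Let $E_{pq}$ and $\Omega$ refer to $I-T$.

Firm nonexpansiveness gives $\|u^i_{pq}\|^2\le E^i_{pq}$, and hence $\|y^i_{pq}\|^2\le\|y^{i-1}_{pq}\|^2-E^i_{pq}$. Summing over $i$, we obtain

$$\sum_i\|u^i_{pq}\|^2\le\sum_iE^i_{pq}\le\|x_p-x_q\|^2-\|Tx_p-Tx_q\|^2\le2E_{pq}.\tag{2.3}$$

Since $(I-T)x_p=\sum_iu_p^i$, this gives (2.2) with $\nu=1/N$. Since $x_p=y_p^{i-1}+\sum_{j<i}u_p^j$, we also have

$$\Omega=\sum_i\Omega^i+\sum_{j<i}\big(\langle u^i_{13},u^j_{23}\rangle-\langle u^i_{23},u^j_{13}\rangle\big).$$

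The last sum has modulus at most $\frac{N-1}2\sum_i(\|u^i_{13}\|^2+\|u^i_{23}\|^2)$. Now apply (2.1) to each $\Omega^i$ and use (2.3). □

## 3. The Algorithm

We first construct the relaxation parameters. We regard a step of size $h$ in (1.2) as occupying a time interval of length $h$. The aim is to cover a long time with few steps while keeping the long steps well separated. The idea of a recursive schedule comes from [6, 7]. Our construction uses a decomposition of Whitney type to obtain the separation (3.1) below.

Fix a power of two $\omega\le1/4$, and put

$$\ell_0=8/\omega,\qquad\delta=\omega/60,\qquad\ell\diamond\ell'=\max\{\ell,\ell'\}^{3/4}\min\{\ell,\ell'\}^{1/4}.$$

A dyadic interval is an interval $[i2^j,(i+1)2^j]$ with integers $i,j\ge0$.

**The schedule $\Lambda_k$.** Let $k\ge1$ and $L=4^k$. We define *blocks* recursively.

(a) The maximal dyadic intervals $\Delta\subset[0,L]$ satisfying $\ell_0\le|\Delta|\le\sqrt L$ and $\operatorname{dist}(\Delta,\{0,L\})\ge L\diamond|\Delta|$ are blocks.

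(b) Each block $\Delta=[p,p+\ell]$ carries the *long step* $\Gamma_\Delta=[p+\ell/2,\ p+\ell/2+\omega\ell]$.

(c) The *children* of $\Delta$ are the maximal dyadic intervals $\Delta'\subset\Delta$ satisfying $|\Delta'|\ge\ell_0$ and $\operatorname{dist}(\Delta',\Gamma_\Delta\cup\partial\Delta)\ge\ell\diamond|\Delta'|$. They are also blocks.

The long steps are disjoint and have integer endpoints. Divide the rest of $[0,L]$ into unit intervals. Then $\Lambda_k$ is the list of the lengths of all these steps, from left to right. To *run $\Lambda_k$* means to apply (1.2) with these values of $h_n$.

Let $c_0\ge1$ be the absolute constant of Theorem 4.1. We call $\omega$ *admissible for* $(\tau,\nu)$ if

$$\omega K\le10^{-9},\qquad\text{where }K=1024\,c_0\tau/\nu.$$

For the largest admissible $\omega$, the number $\delta$ is comparable to $\nu/\tau$, up to absolute constants.

**Condition B**

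$(B_1)$ $F_1$ and $F_2$ satisfy Assumption 2.1, the operators $M_{F_1}$ and $M_{F_2}$ are $\tau$-skew, and $G:H_1\to H_2$ is bounded and linear.

$(B_2)$ $Q:H_1\to2^{H_1}$ is maximal monotone, $V:H_1\to H_1$ is $\sigma$-ism, and both are $\tau$-skew.

$(B_3)$ $S_1,\dots,S_m:H_1\to H_1$ belong to $\mathcal T(\tau,1)$, and $f:H_1\to H_1$ is a contraction with coefficient $\rho<1$.

$(B_4)$ $\Upsilon=SEP(F_1,F_2)\cap(V+Q)^{-1}(0)\cap\bigcap_iFix(S_i)$ is nonempty.

---

**Algorithm 3.1.** The Relaxed Forward-Backward Splitting Method

---

**Step 0.** Choose $w_1\in H_1$, $r,s>0$, and $\omega$ admissible for $(2\tau+m+3,\frac1{m+4})$. Set $k=1$.

**Step 1.** With $\gamma_k=1/k$, let

$$T_k=J_{\gamma_kQ}(I-\gamma_kV)\,S_m\cdots S_1\,T_r^{F_1}\big(I-\gamma_kG^*(I-T_s^{F_2})G\big).$$

**Step 2.** Run $\Lambda_k$ with $T=T_k$, starting at $w_k$. Call the last iterate $v_k$.

**Step 3.** With $\psi_k=1/(k+1)$, compute $w_{k+1}=\psi_kf(v_k)+(1-\psi_k)v_k$.

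Replace $k$ by $k+1$ and go to **Step 1**.

---

**Remark 3.1.** The algorithm stores no previous iterate and uses neither $\|G\|$ nor $\sigma$. It does need a bound on $\tau$. For split feasibility and split minimization problems, one can take $\tau=1$.

The next lemma shows that the long steps are separated and that the number of steps is sublinear in the time covered.

**Lemma 3.1.** *Distinct blocks $\Delta,\Delta'$ satisfy*

$$\operatorname{dist}(\Gamma_\Delta,\Gamma_{\Delta'})\ge\tfrac14\big(|\Delta|\diamond|\Delta'|\big),\qquad\operatorname{dist}(\Gamma_\Delta,\{0,L\})\ge L\diamond|\Delta|.\tag{3.1}$$

*Moreover, $\Lambda_k$ has at most $2L^{1-\delta}$ steps.*

*Proof.* Suppose that $|\Delta'|\le|\Delta|$. If the interiors of the two blocks are disjoint, then the distance between their long steps is at least $\operatorname{dist}(\Gamma_\Delta,\partial\Delta)\ge|\Delta|/4$. Otherwise $\Delta'$ lies in a child of $\Delta$, and (c) applies. The second inequality follows in the same way from (a).

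Put $\beta=2\delta=\omega/30$ and $\phi(\ell)=(\ell_0/\ell)^\beta$. We prove by induction that a block $\Delta$ of length $\ell$ contains at most $\ell\phi(\ell)$ steps. Assign to each point of a child the number of steps per unit length of that child. Assign the value $1$ to the other points of $\Delta\setminus\Gamma_\Delta$. The number of steps in $\Delta$ is one plus the integral of this density.

Consider a point at distance $u\ell$ from $\Gamma_\Delta\cup\partial\Delta$, and let $\ell'$ be the power of two in $(\ell u^4/32,\ell u^4/16]$. If $\ell'\ge\ell_0$, then a dyadic interval of length $\ell'$ containing the point is at distance at least $u\ell/2\ge\ell\diamond\ell'$ from that set. Hence the point lies in a child of length at least $\ell'$. If $\ell'<\ell_0$, then $\phi(\ell')\ge1$. In both cases, the density is at most $\phi(\ell u^4/32)$.

The number of steps in $\Delta$ is therefore at most

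$$1+\ell\phi(\ell)\Big(4\int_0^{1/4}(32u^{-4})^\beta du-\omega\Big)=1+\ell\phi(\ell)\Big(\frac{2^{13\beta}}{1-4\beta}-\omega\Big).$$

Since $\beta\le1/120$, the fraction is at most $1+15\beta=1+\omega/2$. Also $\omega\ell\phi(\ell)/2\ge\omega\ell_0/2>1$. This completes the induction.

The same argument, with $\ell'\in(\sqrt Lu^4/32,\sqrt Lu^4/16]$, bounds the density at distance $uL$ from $\{0,L\}$ by $\phi(\sqrt Lu^4/32)$. Thus the total number of steps is at most

$$2L\phi(\sqrt L)\int_0^{1/2}(32u^{-4})^\beta du=\frac{2^{9\beta}\ell_0^\beta}{1-4\beta}L^{1-\delta}\le2L^{1-\delta}.\qquad\square$$

Let $n_k$ be the total number of steps in $\Lambda_1,\dots,\Lambda_k$. Since $4^{1-\delta}\ge3$, Lemma 3.1 gives

$$n_k\le3\cdot4^{k(1-\delta)}.\tag{3.2}$$

## 4. The Convergence Analysis

We begin with the smoothing effect. For subdifferentials, the inequality below holds with $1$ in place of $c_0\tau$ [16], and its proof uses the decrease of the convex function. In the linear case, the smoothing effect reflects the analyticity of semigroups generated by sectorial operators.

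Our proof joins two trajectories by a harmonic surface and integrates the skewness inequality over it, using an identity of Rellich type. The coefficient $1$ in front of $|Mz|$ matters, because the estimate will later be applied on arbitrarily many scales.

**Theorem 4.1.** *There is an absolute constant $c_0\ge1$ with the following property. Let $M$ be maximal monotone and $\tau$-skew. For all $x\in\overline{D(M)}$, $z\in D(M)$, and $t>0$, we have $e^{-tM}x\in D(M)$ and*

$$|Me^{-tM}x|\le|Mz|+c_0\tau\,\frac{\|x-z\|}t.\tag{4.1}$$

*Proof.* Replacing $M$ by $tM$, we may take $t=1$. Put $d=\|x-z\|$. By Lemma 2.1(i), we may assume that $d>0$. In this proof, $c$ denotes absolute constants.

Assume first that $H$ is finite-dimensional and that $M$ is smooth and Lipschitz. Let $A$ be its derivative at a point $\xi$. Apply (2.1) to the points $\xi+\epsilon p$, $\xi\pm\epsilon q$, and $\xi$. Dividing by $\epsilon^2$, letting $\epsilon\to0$, and averaging over the two signs, we find

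$$|\langle Ap,q\rangle-\langle Aq,p\rangle|\le2\tau\big(\langle Ap,p\rangle+\langle Aq,q\rangle\big).\tag{4.2}$$

*Step 1. The harmonic surface.* Put $\varepsilon=1/(4\tau)$. Let $0<\varrho\le c_1\varepsilon$, where $c_1\le1/2$ is a small absolute constant. Define

$$\vartheta(s)=\tfrac12(1+\tanh s),\qquad g(s)=\frac1{\vartheta'(s)}=2\cosh^2s,\qquad m(s)=\cosh^{-2}s.$$

On the strip $\mathbb R\times[-\varrho,\varrho]$, let $X(s,y)$ be the bounded harmonic function with

$$X(s,-\varrho)=e^{-\vartheta(s)M}x,\qquad X(s,\varrho)=e^{-\vartheta(s)M}z.$$

The boundary data have bounded derivatives of every order, and hence so does $X$. Put $Y=M(X)$. On both boundary lines,

$$Y=-gX_s.\tag{4.3}$$

Write $a+ib=(1+i\varepsilon)\cosh^{-4}(s+iy)$. This function is holomorphic, and both it and its derivative are bounded by $cm^2$ on the strip. Consequently,

$$|a-m^2|+|b-\varepsilon m^2|\le c\varrho m^2,\qquad|ga_y|+|(ga)_s|\le cm.\tag{4.4}$$

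We choose $c_1$ so small that $|b|\le2\varepsilon a=a/(2\tau)$. Then (4.2) gives

$$\begin{aligned}0&\le a\big(\langle Y_s,X_s\rangle+\langle Y_y,X_y\rangle\big)+b\big(\langle Y_s,X_y\rangle-\langle Y_y,X_s\rangle\big)\\&=\partial_s\langle Y,aX_s+bX_y\rangle+\partial_y\langle Y,aX_y-bX_s\rangle.\end{aligned}$$

The equality uses the harmonicity of $X$ and the Cauchy-Riemann equations. We integrate over the strip. The weights decay exponentially, so there is no contribution from $s=\pm\infty$. By (4.3),

$$\int_{y=-\varrho}gb\|X_s\|^2ds\le\int_{y=\varrho}gb\|X_s\|^2ds-\iint\partial_y\big(ga\langle X_s,X_y\rangle\big).$$

Harmonicity also gives $\partial_y\langle X_s,X_y\rangle=\frac12\partial_s(\|X_y\|^2-\|X_s\|^2)$. Hence the double integral equals

$$\iint\Big(ga_y\langle X_s,X_y\rangle+\tfrac12(ga)_s\big(\|X_s\|^2-\|X_y\|^2\big)\Big).$$

Let $\|\cdot\|_m$ denote the $L^2$ norm on the strip with weight $m$, and set

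$$\mathcal X=\int m\|X_s(s,-\varrho)\|^2ds,\qquad\mathcal Z=\int m\|X_s(s,\varrho)\|^2ds.$$

Since $gm^2=2m$, we conclude from (4.4) that

$$\varepsilon(\mathcal X-\mathcal Z)\le c\varrho(\mathcal X+\mathcal Z)+c\|\nabla X\|_m^2.\tag{4.5}$$

*Step 2. The energy of the surface.* Let $X^0$ be affine in $y$, with the same boundary values as $X$. The two trajectories stay within distance $d$ of each other, and $\int m=2$. Therefore

$$\|\nabla X^0\|_m^2\le\varrho(\mathcal X+\mathcal Z)+d^2/\varrho.$$

The function $U=X-X^0$ vanishes on the boundary, so $\|U\|_m\le2\varrho\|U_y\|_m$. Testing Laplace's equation with $mU$ and using $|m'|\le2m$, we obtain

$$\|\nabla X\|_m\le\|\nabla X^0\|_m+2\|U\|_m\le\|\nabla X^0\|_m+4\varrho\big(\|\nabla X\|_m+\|\nabla X^0\|_m\big).$$

As $\varrho\le1/8$, this gives $\|\nabla X\|_m\le3\|\nabla X^0\|_m$. Thus (4.5) becomes

$$\varepsilon(\mathcal X-\mathcal Z)\le c\big(\varrho(\mathcal X+\mathcal Z)+d^2/\varrho\big).\tag{4.6}$$

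*Step 3. The choice of the width.* The numbers $\mathcal X$ and $\mathcal Z$ do not depend on $\varrho$. We claim that

$$\sqrt{\mathcal X}\le\sqrt{\mathcal Z}+cd/\varepsilon.$$

This is clear if $\mathcal X\le\mathcal Z$ or $\sqrt{\mathcal X}\le d/(c_1\varepsilon)$. Otherwise, take $\varrho=d/\sqrt{\mathcal X}$ in (4.6), and divide by $\sqrt{\mathcal X}+\sqrt{\mathcal Z}$.

Let $c_2=\int m\,(\vartheta')^2ds$. By Lemma 2.1(i), $\mathcal X\ge c_2\|Me^{-M}x\|^2$ and $\mathcal Z\le c_2\|Mz\|^2$. This proves (4.1) in the smooth finite-dimensional case.

*Step 4. Approximation.* Mollification averages translates of $M$, so it preserves monotonicity and (2.1). Hence (4.1) holds for Lipschitz $M$ in finite dimensions.

Next, let $M$ be Lipschitz on an arbitrary $H$. Take orthogonal projections $P_n$ onto increasing finite-dimensional subspaces whose union is dense in the closed span of the two trajectories. This span also contains their velocities. The operator $P_nM$ on $P_nH$ is $\tau$-skew by Lemma 2.5(iii). By Gronwall's inequality, its trajectories from $P_nx$ and $P_nz$ converge to those of $M$, and so do their velocities. Thus (4.1) passes to the limit.

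Finally, let $M$ be maximal monotone. Its Yosida approximation $M_r$ is Lipschitz and $\tau$-skew by Lemma 2.5. With $x_r=e^{-M_r}x$, we obtain $\|M_rx_r\|\le|Mz|+c_0\tau d$. Moreover, $M_rx_r\in M(J_{rM}x_r)$ and $J_{rM}x_r=x_r-rM_rx_r\to e^{-M}x$. Every weak cluster point of $M_rx_r$ therefore belongs to $Me^{-M}x$, which proves the theorem. □

In the next three lemmas, $T\in\mathcal T(\tau,\nu)$, $B=I-T$, and $K=1024c_0\tau/\nu$.

**Lemma 4.1.** *For all $x,z\in H$, $n\ge1$, and $0<\eta\le1$,*

$$\|BT^nx\|\le(1+\eta)\|Bz\|+\frac K{\eta^2}\,\frac{\|x-z\|}n.\tag{4.7}$$

*Proof.* Put $r_n=\|BT^nx\|$, $g=\|Bz\|$, and $d=\|x-z\|$. By (2.2), $\nu\sum_{j<n}\|BT^jx-BT^jz\|^2\le d^2$. Since the residuals of both orbits are nonincreasing,

$$r_n\le g+d/\sqrt{\nu n}.\tag{4.8}$$

Let $\epsilon=\eta/8$ and $A=K/\eta^2=16c_0\tau/(\nu\epsilon^2)$. For $n\le4/(\nu\epsilon^2)$, inequality (4.7) follows from (4.8). For larger $n$, we use induction. Put

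$$p=\lfloor n/3\rfloor\ge n/4,\qquad k=\lfloor\nu\epsilon^2p\rfloor\ge\nu\epsilon^2p/2,\qquad z'=e^{-kB}T^px.$$

Theorem 4.1, with comparison point $T^pz$, gives $\|Bz'\|\le g+c_0\tau d/k$. Lemma 2.1(iii) gives $\|T^{p+k}x-z'\|\le\sqrt k\,r_p$. Applying (4.8) to this pair of points, we obtain

$$r_n\le r_{2p+k}\le g+\frac{c_0\tau d}k+\sqrt{\frac k{\nu p}}\,r_p\le g+\frac{Ad}{2n}+\epsilon r_p.$$

By induction, $r_p\le2g+4Ad/n$. Hence $r_n\le(1+\eta)g+Ad/n$. □

**Lemma 4.2.** *If $h\in\mathbb N$ and $\|Bx\|,\|By\|\le\Theta$, then*

$$\|x-hBx-T^hy\|^2\le\|x-y\|^2+4h^2\Theta^2.$$

*Proof.* Put $e_j=x-jBx-T^jy$ and $q_j=Bx-BT^jy$. Then $e_{j+1}=e_j-q_j$ and $\|q_j\|\le2\Theta$. By the monotonicity of $B$,

$$\|e_{j+1}\|^2-\|e_j\|^2=-2\langle q_j,x-T^jy\rangle+2j\langle q_j,Bx\rangle+\|q_j\|^2\le4(j+1)\Theta^2.$$

Summing over $0\le j<h$ proves the lemma. □

**Lemma 4.3.** *Let $\omega$ be admissible for $(\tau,\nu)$, let $z\in Fix(T)$, and put $L=4^k$. Run $\Lambda_k$ from $x$, and put $d=\|x-z\|$. Then:*

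(i) *the last iterate $v$ satisfies $\|Bv\|\le8Kd/L$;*

(ii) *the sum of $h_n^2\|Bx_n\|^2$ over the long steps is at most $2^{-k/3}d^2$;*

(iii) *every iterate satisfies $\|x_n-z\|^2\le(1+2^{-k/3})d^2$.*

*Proof.* Write the long steps as $[a_j,b_j]$, with $b_j-a_j=\omega\ell_j$. Given any set $\mathcal J$ of long steps, we define a path starting at $x$ by executing the steps in $\mathcal J$ and taking unit steps everywhere else. Paths are indexed by time.

A *checkpoint* is a pair $(t,\ell)$ equal to some $(a_j,\ell_j)$ or to $(L,L)$. We claim that every path $y$ satisfies, at every checkpoint,

$$\|By(t)\|\le\Theta(\ell):=\frac{8Kd}L\Big(\frac L\ell\Big)^{1/3}.\tag{4.9}$$

We argue by induction over the checkpoints, in increasing order of $t$. Fix $(t,\ell)$ and $\mathcal J$. By (3.1), $t\ge L^{3/4}\ell^{1/4}\ge4$, and every earlier long step satisfies

$$t-b_j\ge\tfrac14(\ell\diamond\ell_j)\ge2.\tag{4.10}$$

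*Step 1. Inserting the long steps in groups.* Choose $q\ge1$ with $t/4<2^q\le t/2$. For $1\le i\le q$, let $y_i$ be the path that executes only those steps of $\mathcal J$ with $b_j\le t-2^i$. Let $y_{q+1}$ execute no long steps. Set

$$g_i=\|By_i(t-2^{i-1})\|\quad(1\le i\le q+1).$$

By (4.10), $y_1(t)=y(t)$, and hence $\|By(t)\|\le g_1$. By Lemma 4.1,

$$g_{q+1}\le2Kd/t\le\Theta(\ell)/4.\tag{4.11}$$

For $i\le q$, let $D_i$ be the distance between $y_i$ and $y_{i+1}$ at time $t-2^i$. From that time on, both paths take only unit steps. Thus Lemma 4.1 gives, for every $\eta_i\in(0,1]$,

$$g_i\le(1+\eta_i)g_{i+1}+K\eta_i^{-2}\,2^{1-i}D_i.\tag{4.12}$$

*Step 2. The effect of one group.* Let $\mathcal J_i$ consist of the long steps executed by $y_i$ but not by $y_{i+1}$. They come after all the long steps of $y_{i+1}$, and they satisfy $t-b_j<2^{i+2}$.

The two paths agree until the first step of $\mathcal J_i$, and common unit steps do not increase their distance. At the start of each step $j\in\mathcal J_i$, both have residual at most $\Theta(\ell_j)$ by the induction hypothesis. Lemma 4.2 yields

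$$D_i^2\le4\omega^2\sum_{j\in\mathcal J_i}\ell_j^2\Theta(\ell_j)^2=4\omega^2\Theta(\ell)^2\ell^{2/3}\sum_{j\in\mathcal J_i}\ell_j^{4/3}.\tag{4.13}$$

Put $u=2^{i+4}/\ell$ and $\xi_i=\min\{u,1/u\}^{1/27}$. By (4.10), $\ell\diamond\ell_j<u\ell$ for $j\in\mathcal J_i$. Hence $\ell_j\le\bar\ell$, where $\bar\ell=u^4\ell$ if $u\le1$ and $\bar\ell=u^{4/3}\ell$ if $u>1$.

The endpoints $b_j$ belonging to blocks of a given length $\ell'$ are at least $\ell'$ apart. So $\mathcal J_i$ contains at most $1+u\ell/\ell'$ such steps. Summing over the powers of two $\ell'\le\bar\ell$, we obtain

$$\sum_{j\in\mathcal J_i}\ell_j^{4/3}\le2\bar\ell^{4/3}+5u\ell\,\bar\ell^{1/3}\le7\ell^{4/3}u^2\xi_i^6.$$

Indeed, the middle expression is at most $7\ell^{4/3}u^{7/3}$ for $u\le1$, and at most $7\ell^{4/3}u^{16/9}$ for $u>1$. Now (4.13) gives

$$2^{1-i}D_i\le170\,\omega\,\Theta(\ell)\,\xi_i^3.$$

*Step 3. Summation over the groups.* We have $\sum_i\xi_i\le2/(1-2^{-1/27})<80$. Take $\eta_i=\xi_i/80$, so that $\prod_i(1+\eta_i)\le e$. From (4.11) and (4.12),

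$$g_1\le e\big(\tfrac14+170\cdot80^3\,\omega K\big)\Theta(\ell)\le\Theta(\ell),$$

because $\omega K\le10^{-9}$. This proves (4.9). The checkpoint $(L,L)$ gives (i).

There are at most $L/\ell'$ blocks of length $\ell'$, and $\ell'\le\sqrt L$. Hence $\sum_j\ell_j^{4/3}\le5L^{7/6}$. By (4.9), the sum in (ii) is at most

$$64(\omega K)^2d^2L^{-4/3}\cdot5L^{7/6}\le L^{-1/6}d^2=2^{-k/3}d^2.$$

Finally, a unit step does not increase $\|x_n-z\|^2$. A long step increases it by at most $h_n^2\|Bx_n\|^2$, since $\langle Bx_n,x_n-z\rangle\ge0$. Thus (ii) implies (iii). □

We now come to the main result.

**Theorem 4.2.** *Let $T\in\mathcal T(\tau,\nu)$ have a fixed point. Let $x_0\in H$, $R=\operatorname{dist}(x_0,Fix(T))$, and $K=1024c_0\tau/\nu$.*

(i) *For every $n\ge1$, $\|T^nx_0-T^{n+1}x_0\|\le KR/n$.*

(ii) *Let $\omega$ be admissible for $(\tau,\nu)$, and put $\delta=\omega/60$. Generate $\{x_n\}$ by running $\Lambda_1,\Lambda_2,\dots$ in succession. Then $\{x_n\}$ converges weakly to a fixed point of $T$, and*

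$$\|x_{n_k}-Tx_{n_k}\|\le\frac{900\,KR}{n^{1+\delta}}\qquad\text{whenever }k\ge1\text{ and }n_k\le n<n_{k+1}.$$

*For the largest admissible $\omega$, we have $\delta\ge c\,\nu/\tau$ with an absolute constant $c>0$.*

*Proof.* Part (i) is Lemma 4.1 with $\eta=1$ and $z=P_{Fix(T)}x_0$.

For (ii), let $z$ be any fixed point. Since $\prod_{k\ge1}(1+2^{-k/3})<49$, Lemma 4.3(iii) gives $\|x_n-z\|\le7\|x_0-z\|$. By Lemma 4.3(i), $\|Bx_{n_k}\|\le56KR\,4^{-k}$. If $n<n_{k+1}$, then (3.2) gives $n^{1+\delta}\le4^{k+2}$. This proves the estimate.

By Lemma 4.3(ii), the possible increases of $\|x_n-z\|^2$ at long steps are summable. Each unit step decreases this quantity by at least $\nu\|Bx_n\|^2$. Hence $\|x_n-z\|$ converges and $\sum_n\|Bx_n\|^2<\infty$. By demiclosedness, all weak cluster points are fixed points, and Opial's lemma gives weak convergence. □

**Corollary 4.1.** *Let $D_1,\dots,D_N\subseteq H$ be closed and convex, with a common point $z$. Put $T=P_{D_N}\cdots P_{D_1}$ and $R=\|x_0-z\|$. With an absolute constant $c$, the cyclic projection iterates $x_n=T^nx_0$ satisfy*

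$$\|x_{n+1}-x_n\|\le\frac{cN^2R}n,\qquad\max_i\operatorname{dist}(x_n,D_i)^2\le\frac{cN^3R^2}n.$$

*For the points $x_{n_k}$ of Theorem 4.2(ii), with the largest admissible $\omega$, the residual and the distances obey these bounds with $n$ replaced by $n_k^{1+\delta}$, where $\delta\ge1/(cN^2)$.*

*Proof.* By Lemmas 2.5 and 2.6, $T\in\mathcal T(N+1,1/N)$. The distance from $x$ to $D_i$ is at most the total length of the $N$ projection steps starting at $x$. By (2.3), its square is therefore at most $2N\|x-Tx\|\,\|x-z\|$. Now apply Theorem 4.2. □

For the coupled problem, we measure the error by

$$\mathcal R(x)=\|x-T_r^{F_1}x\|+\|Gx-T_s^{F_2}Gx\|+\|x-J_Q(x-Vx)\|+\sum_{i=1}^m\|x-S_ix\|.$$

This function vanishes exactly on $\Upsilon$.

**Theorem 4.3.** *Suppose that Condition B holds. Then the whole sequence of iterates of Algorithm 3.1 converges strongly to the unique point $x^*=P_\Upsilon f(x^*)$. The point $v_k$ is obtained after $n_k$ evaluations of the mappings $T_j$, and*

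$$\mathcal R(v_k)^2=o\big(n_k^{-1-\delta}\big).$$

*Proof.* Constants in this proof may depend on the problem and on $w_1$. The set $\Upsilon$ is closed and convex, so $x^*$ exists by the contraction principle.

Let $k$ be so large that $\gamma_k\le\sigma$ and $\gamma_k\|G\|^2\le1$. Then $\gamma_kG^*(I-T_s^{F_2})G$ is $1$-ism. By Lemma 2.5, all $m+4$ factors of $T_k$ belong to $\mathcal T(\tau,1)$. Hence $T_k\in\mathcal T(2\tau+m+3,\frac1{m+4})$ by Lemma 2.6, and $T_kx^*=x^*$. Lemma 4.3(iii) gives

$$\|w_{k+1}-x^*\|\le\max\Big\{(1+2^{-k/3})\|w_k-x^*\|,\ \frac{\|f(x^*)-x^*\|}{1-\rho}\Big\}.$$

Thus $\{w_k\}$ and $\{v_k\}$ are bounded. By Lemma 4.3(i), $\|v_k-T_kv_k\|=O(4^{-k})$.

We apply (2.3) to $v_k$ and $x^*$. Its right-hand side is $O(4^{-k})$. The term $E^1$, which belongs to the first factor, is at least $\gamma_k\|(I-T_s^{F_2})Gv_k\|^2$. Therefore

$$\|(I-T_s^{F_2})Gv_k\|=O(\sqrt k\,2^{-k}).$$

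The first $m+2$ factors fix $x^*$, so by (2.3) each moves its argument by $O(2^{-k})$. The displacements of the last two factors at $x^*$ add up to zero. Hence their composition also moves its argument by $O(2^{-k})$. All these arguments lie within $O(2^{-k})$ of $v_k$. By nonexpansiveness,

$$\|v_k-T_r^{F_1}v_k\|+\sum_i\|v_k-S_iv_k\|+\|v_k-J_{\gamma_kQ}(v_k-\gamma_kVv_k)\|=O(2^{-k}).$$

Apply Lemma 2.1(ii) to the operator $y\mapsto Qy+Vv_k$. For each fixed $\gamma>0$, it gives

$$\|v_k-J_{\gamma Q}(v_k-\gamma Vv_k)\|=O(k2^{-k}).$$

Taking $\gamma=1$, we obtain $\mathcal R(v_k)^2=O(k^24^{-k})$. The asserted rate follows because $n_k^{1+\delta}=O(4^{k(1-\delta^2)})$.

Taking $\gamma=\sigma$ and using demiclosedness, we see that every weak cluster point of $\{v_k\}$ belongs to $\Upsilon$. Since $w_{k+1}-v_k\to0$, it follows that

$$\limsup_{k\to\infty}\langle f(x^*)-x^*,w_{k+1}-x^*\rangle\le0.$$

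Finally,

$$\|w_{k+1}-x^*\|^2\le\big(1-(1-\rho)\psi_k\big)\|v_k-x^*\|^2+2\psi_k\langle f(x^*)-x^*,w_{k+1}-x^*\rangle,$$

and $\|v_k-x^*\|^2\le\|w_k-x^*\|^2+O(2^{-k/3})$. Lemma 2.2 gives $w_k\to x^*$. By Lemma 4.3(iii), the intermediate iterates converge to $x^*$ as well. □

**Remark 4.1.**

(i) Theorem 4.2 does not contradict the lower bound in [5], which allows unbounded skewness. It shows that the order $1/n$ is not a barrier for compositions of a fixed number of projections or proximal mappings.

(ii) Theorem 4.3 keeps the strong convergence and the independence of $\|G\|$ obtained in [1], and adds a rate. Its hypotheses are stronger: it does not cover arbitrary monotone data or multivalued demicontractive mappings.

(iii) In the setting of Theorem 4.2(ii), suppose that $\operatorname{dist}(x,Fix(T))\le\kappa\|x-Tx\|$ on $H$, with $\kappa\ge1$. By Lemma 4.3(i), one run of $\Lambda_k$ with $16K\kappa\le4^k<64K\kappa$ halves the distance to $Fix(T)$. Repeating this schedule reduces the distance by a factor $\epsilon$ in $O((K\kappa)^{1-\delta}\log(1/\epsilon))$ steps.

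## 5. Examples and Optimality

In this section, we identify $\mathbb R^2$ with $\mathbb C$ and put

$$\theta=\arctan(\sqrt3\,\tau)\in\Big[\frac\pi3,\frac\pi2\Big),\qquad\mu=2-\frac{2\theta}\pi=1+\frac2\pi\arctan\frac1{\sqrt3\,\tau}.$$

The standard rotation example shows that the bound on the skewness cannot be dropped.

**Example 5.1.** Let $Tx=(1-\lambda)x$ on $\mathbb C$, where $\operatorname{Re}\lambda=|\lambda|^2=1/(n+1)$. This mapping is firmly nonexpansive. For every real $h$,

$$|1-h\lambda|^2=1-\frac{h(2-h)}{n+1}\ge\frac n{n+1}.$$

Thus every choice of parameters in (1.2), even an adaptive one, gives $|x_j-Tx_j|\ge|x_0|/\sqrt{e(n+1)}$ for all $j\le n$.

**Example 5.2.** Let $Mx=\zeta x$ on $\mathbb C$, with $|\arg\zeta|\le\theta$. For a triangle of area $\mathcal A$, we have $|\Omega|=4|\operatorname{Im}\zeta|\mathcal A$ and $E_{ij}=\operatorname{Re}\zeta\,|x_{ij}|^2$. By Weitzenböck's inequality, the sum of the squared sides is at least $4\sqrt3\mathcal A$. Hence $M$ is $\tau$-skew. Passing to resolvents, we see that $Tx=(1-\lambda)x$ belongs to $\mathcal T(\tau,1)$ for every $\lambda$ in the lens

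$$\mathcal L=\{\zeta/(1+\zeta):|\arg\zeta|\le\theta\}\cup\{0,1\}.$$

A *method with predetermined coefficients* has the form

$$x_n=x_0-\sum_{j<n}h_{n,j}(x_j-Tx_j),$$

where the numbers $h_{n,j}$ do not depend on $T$ or $x_0$. This allows relaxation, inertia, and anchoring. Part (i) below is the classical argument behind Szegő's form of Markov's inequality [22].

**Theorem 5.1.** *Let $\tau\ge1$, $n\ge2$, and $R=\operatorname{dist}(x_0,Fix(T))$.*

(i) *For every method with predetermined coefficients, there is a linear $T\in\mathcal T(\tau,1)$ on $\mathbb R^2$, with $Fix(T)=\{0\}$, such that*

$$\|x_n-Tx_n\|\ge\tfrac16(2n+2)^{-\mu}R.$$

(ii) *Let $T\in\mathcal T(\tau,1)$ be affine and have a fixed point. Apply (1.2) with the parameters $\frac12(n/j)^\mu$, $2\le j\le n$, followed by $\lceil2n/((\mu-1)\cos\theta)\rceil$ unit steps. Then the last iterate $v$ satisfies*

$$\|v-Tv\|\le7n^{-\mu}R.$$

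*Proof.* (i) For $Tx=(1-\lambda)x$, the residual is $q(\lambda)x_0$, where $q$ is a polynomial of degree at most $n+1$ with $q(0)=0$ and $q'(0)=1$. Put $\|q\|=\max_{\mathcal L}|q|$.

Outside $\mathcal L$, the function $w=(\lambda/(\lambda-1))^{1/\mu}$ takes values in the right half-plane. The function $\Phi=(1+w)/(1-w)$ has no zeros there, has modulus $1$ on $\partial\mathcal L$, and has a simple pole at infinity. The maximum principle gives $|q|\le\|q\|\,|\Phi|^{n+1}$ outside $\mathcal L$.

On the circle $|\lambda|=\varrho:=\frac12(2n+2)^{-\mu}$, we have $|w|\le1/(2n+2)$ wherever $w$ is defined. Hence $|q|\le3\|q\|$ on this circle. Cauchy's estimate gives $1=q'(0)\le3\|q\|/\varrho$. By Example 5.2, this proves (i).

(ii) After a translation, $B=I-T$ is linear and $\|x_0\|=R$. Complexify $B$, and let $u$ be a complex unit vector. Applying (2.1) to the points $\operatorname{Re}(e^{2\pi ij/3}u)$, $j=1,2,3$, gives

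$$\tfrac{3\sqrt3}2|\operatorname{Im}\langle Bu,u\rangle|\le\tfrac92\tau\operatorname{Re}\langle Bu,u\rangle.$$

Also $\operatorname{Re}\langle Bu,u\rangle\ge\|Bu\|^2$. Thus the numerical range of $B$ lies in

$$\mathcal D=\{\lambda:|\arg\lambda|\le\theta,\ |\lambda|^2\le\operatorname{Re}\lambda\}\cup\{0\}.$$

Consider the entire function $P(w)=\prod_{j\ge2}(1-wj^{-\mu})$, which has order $1/\mu<1$. For $\arg w=\pm\theta$, put $\chi(t)=\log|1-wt^{-\mu}|$. By scaling and analytic continuation, $\int_0^\infty\log(1-wt^{-\mu})dt$ is a real multiple of $(-w)^{1/\mu}$. The latter number is purely imaginary, so $\int_0^\infty\chi=0$.

The function $\chi$ first decreases to $\log\sin\theta$ and then increases to $0$. Moreover, $\chi\ge\log(|w|\sin\theta)$ on $(0,1)$. Consequently,

$$\log|P(w)|=\sum_{j\ge2}\chi(j)\le\int_1^\infty\chi-\log\sin\theta\le-\log(|w|\sin^2\theta).$$

By the Phragmén-Lindelöf principle, $|wP(w)|\le\sin^{-2}\theta\le4/3$ throughout the sector $|\arg w|\le\theta$.

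Let $\lambda\in\mathcal D$ and $w=n^\mu\lambda/2$. Since $|wj^{-\mu}|\le1/2$ for $j>n$,

$$\prod_{j>n}|1-wj^{-\mu}|^{-1}\le\exp\Big(2|w|\sum_{j>n}j^{-\mu}\Big)\le\exp\frac{n|\lambda|}{\mu-1}.$$

On the other hand, $|1-\lambda|^2\le1-\operatorname{Re}\lambda\le e^{-|\lambda|\cos\theta}$. The prescribed unit steps therefore compensate for the omitted factors of $P$. So the residual polynomial satisfies $|q(\lambda)|\le|\lambda P(w)|\le\frac83n^{-\mu}$ on $\mathcal D$. Lemma 2.3 completes the proof. □

**Remark 5.1.** Let $\mu^*(\tau)$ be the supremum of the exponents $p$ for which schedules of at most $n$ predetermined relaxation parameters guarantee residual $O(Rn^{-p})$, uniformly over the mappings in $\mathcal T(\tau,1)$ that have a fixed point. Theorems 4.2 and 5.1 give

$$1+\frac c\tau\le\mu^*(\tau)\le1+\frac2\pi\arctan\frac1{\sqrt3\,\tau}<1+\frac{0.37}\tau.$$

The upper bound also applies when predetermined inertia is allowed. Thus relaxation alone achieves a fixed fraction of the largest gain available to such methods, uniformly in $\tau$. For affine mappings, it achieves the whole gain. For example, the exact affine exponent is $4/3$ in the $3$-cyclically monotone case $\tau=1$.

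## 6. CONCLUSION

We showed that acceleration by long steps does not require an objective function. For averaged mappings with a fixed point and bounded skewness, a smoothing estimate gives residual $O(1/n)$ for the plain iteration. Separated long steps then give $O(n^{-1-\delta})$ at predetermined indices. Because bounded skewness is preserved when firmly nonexpansive steps are composed, these results apply to cyclic projections and to sequential splitting methods for the coupled problem under Condition B.

For firmly nonexpansive mappings, we determined the order of the best gain in $\tau$, and its exact value in the affine case. The exact nonlinear exponent $\mu^*(\tau)$ remains open, as does the construction of a schedule with a practically useful gain for this nonlinear class.
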